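# A sharp complexity threshold for interior point homotopies over the complex numbers

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Numerical algebraic geometry treats the central path of a semidefinite program as one solution path of a bilinear homotopy. Two of its standard devices, the gamma trick and the Cauchy endgame, move the barrier parameter off the real axis. We determine how hard it is to predict the outcome, for rational strictly feasible programs whose path is promised to be smooth. Suppose that the matrices are $n\times n$, that $|\arg\gamma|\le\lambda/\sqrt n$, and that a strictly feasible point and a bound on its level set are given. Approximating the objective value at the endpoint of a convergent path takes polynomial time if $\lambda\le2$ and is PSPACE-complete for every fixed $\lambda>2$. The hard programs do not depend on $\gamma$. For linear programs, a smooth Cauchy loop of prescribed radius always closes after one turn, yet it is PSPACE-hard to decide whether its estimate of the optimal value is accurate.

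## 1. Introduction

Real symmetric $n\times n$ matrices $A_1,\dots,A_m,C$ and a vector $b\in\mathbb R^m$ define the pair of semidefinite programs

$$\text{minimize } \langle C,X\rangle\quad\text{subject to}\quad \langle A_i,X\rangle=b_i\ \ (i=1,\dots,m),\quad X\succeq0, \tag{SDP-P}$$

$$\text{maximize } b^Ty\quad\text{subject to}\quad S(y):=C-\sum_{i=1}^m y_iA_i\succeq0, \tag{SDP-D}$$

where $\langle U,V\rangle=\operatorname{trace}(UV)$. We assume that the $A_i$ are linearly independent and that both problems are strictly feasible. For $\mu>0$, the system

$$H(X,S,y;\mu)=\begin{bmatrix}\langle A_i,X\rangle-b_i\quad(i=1,\dots,m)\\ S(y)-S\\ SX-\mu I\end{bmatrix}=0 \tag{H}$$

then has exactly one solution with $X,S\succ0$. These solutions form the central path, which converges to an optimal solution as $\mu\to0$ [13].

Hauenstein, Liddell, McPherson, and Zhang [14] proposed discarding the inequalities and handing (H) to a general path tracker, and they raised the question of how this approach scales. General trackers work over $\mathbb C$. The Cauchy endgame [17], which is part of the approach in [14], averages the path over circles around $\mu=0$. The gamma trick [18], which is the usual way to randomize a homotopy, tracks $(1-t)H(\cdot\,;0)+\gamma tH(\cdot\,;1)$ with $|\gamma|=1$. This amounts to following (H) along the arc

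$$\mu_\gamma(t)=\frac{\gamma t}{1-t+\gamma t},\qquad 1\ge t>0. \tag{1}$$

We ask how much of the tractability of convex optimization survives this passage to $\mathbb C$. For rational data and paths that are promised to be smooth, we prove the following.

- **There is a sharp threshold** (Theorem 4.2). Let $|\arg\gamma|\le\lambda/\sqrt n$, and let a strictly feasible point and a bound on its level set be given. Approximating the objective value at the endpoint of a convergent path over (1) takes polynomial time for $\lambda\le2$. It is PSPACE-complete for every fixed $\lambda>2$.
- **Randomizing $\gamma$ does not help** (Theorem 4.1). For fixed $\lambda>2$, one program encodes the hard instance for all angles $|\arg\gamma|\ge\lambda/\sqrt n$ outside a set of exponentially small measure.
- **Linear programs are already hard** (Theorem 5.2 and Corollary 5.3). It is PSPACE-hard to decide whether one Cauchy loop of prescribed radius estimates the optimal value accurately. Continuation along a prescribed curve is PSPACE-hard even inside the sector $|\arg\mu|\le n^{-1/2+\delta}$, for each fixed $\delta>0$.

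These are worst-case results for coefficients written in binary. They do not affect tracking along the positive axis, or the validity of the Cauchy endgame inside its operating zone.

Earlier algebraic work on (H) concerns the degree and geometry of the central curve [7, 15] and its ramification at $\mu=0$ [2, 16]. Certified tracking has cost bounds in terms of the condition length of the path [4], and endgames along complex contours continue to be developed [6]. The closest hardness result we know is due to Goldberg, Papadimitriou, and Savani [11], who proved PSPACE-completeness of homotopy methods for Brouwer fixed points and Nash equilibria. There are analogous results for simplex pivoting rules [1, 10]. In our setting, the start point is a central point of a convex program, the path has no singularities or turning points, and an angle tending to zero decides the complexity.

Section 2 defines the problem and treats small angles. Section 3 builds a polynomial path that carries out a computation. The main results come from realizing that path on the central path of a semidefinite program in Section 4 and of a linear program in Section 5. Section 6 concludes.

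## 2. Complex paths of the interior point homotopy

### 2.1. The endpoint problem

For complex $\mu\ne0$, the solutions of (H) correspond, through $X=\mu S(y)^{-1}$, to the critical points of

$$-b^Ty-\mu\log\det S(y). \tag{2}$$

The Jacobian of $H$ has full column rank exactly when the Hessian of (2) is nonsingular. A continuous path of such solutions is called *smooth*. All paths of (H) below start at the central point for $\mu=1$.

For fixed $\lambda>0$, the problem $\mathrm{Endpoint}(\lambda)$ is as follows.

- *Input:* rational data $A_i,C,b$; a rational point $y^0$; rationals $B$ and $\alpha_0<\alpha_1$; and $\gamma\in\mathbb Q(i)$ with $|\gamma|=1$ and $|\arg\gamma|\le\lambda/\sqrt n$.
- *Promise:* $S(y^0)\succ0$, and $\|y\|\le B$ for all feasible $y$ with $b^Ty\ge b^Ty^0$. The path $y(t)$ over (1) is smooth on $(0,1]$ and has a limit $y(0)$. The number $\operatorname{Re}b^Ty(0)$ is at most $\alpha_0$ or at least $\alpha_1$.
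- *Question:* which alternative holds?

The bounded level set implies that the $A_i$ are independent and, by the theorem of the alternative, that (SDP-P) is strictly feasible.

**Lemma 2.1.** *$\mathrm{Endpoint}(\lambda)$ is in PSPACE. So is testing a rational linear inequality at the end of a smooth path over the upper half of the unit circle.*

*Proof.* Canny [5] showed that connectivity of two points in a semialgebraic set is decidable in PSPACE. Attaching a cone to each of two closed semialgebraic subsets, we can also decide whether some component meets both.

Over a compact parameter interval, a smooth path is a component of the solution set, by the implicit function theorem. Its start point is singled out by $\mu=1$, $X=UU^T$, and $S=VV^T$ with auxiliary real matrices $U,V$. This proves the second assertion.

For the first, $\operatorname{Re}b^Ty(t)-(\alpha_0+\alpha_1)/2$ is real analytic on $(0,1]$ and has a nonzero limit. Its zeros therefore give isolated points of a semialgebraic set with a description of polynomial size and bounded degree. Nonzero coordinates of such points exceed $t_0=2^{-2^q}$ in absolute value, with $q$ polynomial in the input size [3, Chap. 13]. It thus suffices to test the sign at $t_0$, which is defined by $q$ squaring equations. ∎

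### 2.2. Small angles

Put $\theta_n=2\arcsin(1/\sqrt n)$, so that $\theta_n>2/\sqrt n$. The next proof uses the phases of a sectorial matrix; see, e.g., [21].

**Lemma 2.2.** *The central path extends to a holomorphic family of nonsingular solutions of (H) on the sector $|\arg\mu|<\theta_n$. It tends to an optimal solution as $\mu\to0$ in this sector.*

*Proof.* Write $\mu=re^{i\theta}$ with $|\theta|<\theta_n$. Let $Z$ be the set of solutions $(X,S,y,\mu)$ with $\operatorname{Re}(e^{-i\theta/2}X)\succ0$. At a point of $Z$, simultaneous diagonalization gives a real invertible $P$ and $D=\operatorname{diag}(e^{i\phi_j})$, with $|\phi_j|<\pi/2$, such that

$$X=e^{i\theta/2}PDP^T,\qquad S=re^{i\theta/2}P^{-T}D^{-1}P^{-1}.$$

The linear equations in (H) give $\langle\operatorname{Im}X,\operatorname{Im}S\rangle=0$, that is, $\sum_j\sin(\theta/2+\phi_j)\sin(\theta/2-\phi_j)=0$. Hence

$$\sum_j\sin^2\phi_j=n\sin^2(\theta/2)<1. \tag{3}$$

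In particular, $|\phi_j|+|\phi_l|<\pi/2$ for $j\ne l$.

Let $(\Delta X,\Delta S,\Delta y)$ lie in the kernel of the Jacobian, and put $U=P^{-1}\Delta XP^{-T}$. Since $\Delta S=-\mu X^{-1}\Delta XX^{-1}$,

$$0=\langle\overline{\Delta X},\Delta S\rangle=-r\sum_{j,l}|U_{jl}|^2e^{-i(\phi_j+\phi_l)}.$$

The phases $\phi_j+\phi_l$ lie in an interval shorter than $\pi$, so $U=0$. Thus the projection of $Z$ to the sector is a local biholomorphism.

For a real strictly feasible pair $(X^0,S^0)$ we have $\langle X-X^0,S-S^0\rangle=0$. Therefore

$$\langle\operatorname{Re}(e^{-i\theta/2}X),S^0\rangle+\langle X^0,\operatorname{Re}(e^{-i\theta/2}S)\rangle=(nr+\langle X^0,S^0\rangle)\cos(\theta/2).$$

Over a compact subset of the sector, (3) bounds $\cos\phi_j$ away from zero, and this identity then bounds $P$ and $P^{-1}$. So the projection is proper, and hence a covering. For $\theta=0$, (3) forces $X,S\succ0$, so the covering has one sheet. Near $0$, the extension agrees with the convergent Puiseux series of the central path [2], which gives the limit. ∎

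**Example 2.3.** For $k\ge4$, minimize $\xi$ subject to $1-\xi\ge0$ and $k$ copies of $\xi\ge0$. Here $n=k+1$. With $\nu=1/\mu$ and $h=k/\xi$, the critical point equation is

$$\nu=h-1-\frac{k}{h-k}. \tag{4}$$

This Joukowski map takes the disc $|h-k|<\sqrt k$ biholomorphically onto the complement, in the Riemann sphere, of the segment

$$I_k=\{k-1+is:\ |s|\le2\sqrt k\}.$$

We write $h(\nu)$ for its inverse. Then $h(\infty)=k$. For real $\nu<k-1$ we have $k<h(\nu)<k+\sqrt k$, so $h(1)$ gives the central point.

The ends of $I_k$ are the branch points $ne^{\pm i\theta_n}$. The arc (1) is the ray $\nu=1+\bar\gamma(1-t)/t$. If this ray misses $I_k$, the path ends at the *maximizer* $\xi=1$, where the constraint $1-\xi\ge0$ has a negative multiplier. This sign change will be our only source of nonconvexity in Section 4.

### 2.3. Perturbing a path

**Lemma 2.4.** *Fix a norm on $\mathbb C^d$, a radius $\rho>0$, and a continuous path $\tilde z(t)$. Let $F_t(z)$ be continuous in $(t,z)$ and holomorphic in $z$ near the tube $\|z-\tilde z(t)\|\le\rho$. Suppose that there are invertible matrices $J_t$ with*

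$$\|J_t^{-1}F_t(z)-(z-\tilde z(t))\|\le\rho/8$$

*on this tube. Then $F_t$ has a unique zero $z(t)$ within $\rho/2$ of $\tilde z(t)$, and $\|F_t'(z(t))^{-1}\|\le2\|J_t^{-1}\|$. The zero is continuous in $t$, and holomorphic in any further holomorphic parameter for which the hypothesis holds.*

*Proof.* The map $\Psi(z)=z-J_t^{-1}F_t(z)$ takes the ball of radius $\rho$ into the ball of radius $\rho/8$. Cauchy's estimate gives $\|\Psi'\|\le1/4$ on the ball of radius $\rho/2$. So $\Psi$ has a unique fixed point there, and $F_t'=J_t(I-\Psi')$. Uniqueness and the implicit function theorem give the last statement. ∎

## 3. Computing along a solution path

### 3.1. Reversible circuits

A *gate* flips a target bit if each of at most two other control bits equals $1$. In that case we say that it *fires*. An *instance* is a circuit $\Pi$ of such gates together with an integer $T$ in unary. Its *output* $\beta\in\{0,1\}$ is the first bit of $\Pi^{2^T}(0)$.

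Computing $\beta$ is PSPACE-hard. Indeed, by [9, Theorem 3 and Observation 9], any PSPACE question can be answered in polynomial time from the $M$th iterate of a reversible circuit, with $M$ in binary. Add a counter modulo $2^T>M$. Apply the circuit while the counter is below $M$, and add the answer to a fresh first bit when it equals $M$. This bijection and its inverse are computable in polynomial time, so it is realized by a circuit with clean auxiliary bits [9, Lemma 2]. Conjugating by bit flips makes the initial state zero.

We use two elementary facts repeatedly. A system of bounded degree can be made quadratic by naming partial products. Also, if a block triangular matrix of polynomial size has entries and inverse diagonal blocks bounded by $2^{\mathrm{poly}}$, then its inverse is bounded by $2^{\mathrm{poly}}$.

**Lemma 3.1.** *From an instance one can construct in polynomial time a square system $G^0(x,u)$, rational and of degree at most two, with a continuous real solution $x(u)$ on $[0,1]$. It satisfies $x(0)=0$ and $x_1(1)=\beta$, and both $\|x(u)\|$ and $\|(G_x^0)^{-1}\|$ are at most $2^{\mathrm{poly}}$.*

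*Proof.* Encode the bits $0,1$ by $w_j=1,-1$. Number the gates $\ell=1,\dots,L$. Let $j_\ell$ be the target of gate $\ell$, and let $c_\ell(w)$ be the product of $(1-w_a)/2$ over its controls. For a small rational $\varepsilon>0$, consider

$$w_j^2=1+\sum_{\ell:\,j_\ell=j}c_\ell(w)(\psi_\ell-1),\qquad
\psi_\ell=\frac{\cos\phi+(\ell+i\varepsilon)\sin\phi}{\cos\phi+(\ell-i\varepsilon)\sin\phi}. \tag{5}$$

For $\phi\in\pi\mathbb Z$ the equations read $w_j^2=1$. We show that increasing $\phi$ by $\pi$ applies $\Pi$ to the current state $w^0$.

During this half turn, $s=-\cot\phi$ increases from $-\infty$ to $\infty$. The function $\chi_\ell=-(s-\ell-i\varepsilon)/|s-\ell-i\varepsilon|$ is a square root of $\psi_\ell$ that moves from $1$ to $-1$. Let $\tilde w_j$ be $w_j^0$ times the product of $\chi_\ell$ over the gates with target $j$ that fire when $\Pi$ is run on $w^0$.

Let $\ell_0$ be a gate index nearest to $s$. Then $\chi_\ell=-1+O(\varepsilon)$ for $\ell<\ell_0$ and $\chi_\ell=1+O(\varepsilon)$ for $\ell>\ell_0$. Up to $O(L\varepsilon)$, each $\tilde w_j$ with $j\ne j_{\ell_0}$ therefore equals its value just before gate $\ell_0$. To the same accuracy, $\tilde w_{j_{\ell_0}}^2$ equals $\psi_{\ell_0}$ if that gate fires and $1$ otherwise. So $\tilde w$ has residual $O(L\varepsilon)$ in the maximum norm.

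Up to $O(L\varepsilon)$, the Jacobian at $\tilde w$ is $2\operatorname{diag}(\tilde w)$ minus a bounded matrix that has one nonzero row and zero diagonal. Its inverse is $O(1)$, and so are the second derivatives. Lemma 2.4 applies when $\rho$ is a small constant and $L\varepsilon$ is a much smaller one. At both ends $\tilde w$ is an exact solution, so the path joins $w^0$ to $\Pi(w^0)$.

Now adjoin the equations $\omega_0(1-iu)=1+iu$ and $\omega_{j+1}=\omega_j^2$ for $0\le j\le T$, and put $e^{i\phi}=\omega_{T+1}$. As $u$ goes from $0$ to $1$, the angle $\phi$ goes from $0$ to $2^T\pi$. Treat the $\psi_\ell$ as variables and clear their denominators, which have modulus at least $\varepsilon/(4L)$. Separate real and imaginary parts, add $x_1=(1-\operatorname{Re}w_1)/2$, make the system quadratic, and translate its rational start point to $0$. The Jacobian is block triangular, which gives the bounds. ∎

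By Lemma 2.4, the solution persists with the same kind of bounds for complex $u$ in a tube of radius $2^{-\mathrm{poly}}$ around $[0,1]$.

### 3.2. Complex parameters

The central path will supply a complex parameter $\tau$, from which we must produce a nearly real $u$. Let $R$ be either a ray $\{re^{i\theta}:0\le r\le\infty\}$ or the imaginary axis together with its two ends. In the second case, put $\theta=\pi/2$.

A *machine on $R$ of height $K\ge2$* is a square rational system $G(x,v)$ of degree at most two with a continuous solution $x(\tau)$ of

$$G(x(\tau),v)=0,\qquad v=\frac1{1+\tau},\qquad\tau\in R.$$

We require that $x=0$ at infinity and that $x_1=\beta$ at $\tau=0$. We also require that $K$ bound the number of variables, the coefficients, $\|x(\tau)\|$, $\|G_x^{-1}\|$, and $1/|\sin\theta|$.

Let $\Theta_p$ be the set of $\theta\in(-\pi,\pi)$ at distance at least $4^{-p}$ from $2^{-p}\pi\mathbb Z$. Its complement has measure at most $2^{2-p}$.

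**Lemma 3.2.** *(a) From an instance one can construct in polynomial time a machine on the imaginary axis, together with its height.*

*(b) If $p$ exceeds a fixed polynomial in the size of the instance, one can construct in time polynomial in $p$ a single pair $(G,K)$ that is a machine on every ray with angle in $\Theta_p$.*

*Proof.* For (a), adjoin $u(2v-1)=v^2$ to $G^0$. On the imaginary axis, $|2v-1|=1$ and $u=1/(1+|\tau|^2)$.

For (b), the system measures $\theta$ one bit at a time, by rotations as in Volder's CORDIC algorithm [20]. Let $f(\zeta)$ be the principal square root of $(\zeta-1)/(\zeta+1)$, defined off $[-1,1]$. For small $\zeta$ we have $f(\zeta)=\pm i+O(|\zeta|)$, with the sign of $\operatorname{Im}\zeta$.

Put $\varepsilon=2^{-C_0p^2}$ for a large constant $C_0$. Choose rationals $a_j\ge0$ and $b_j\ge2^{-j}$ with $a_j+ib_j$ within $\varepsilon$ of $e^{i\pi/2^j}$. Starting from $\kappa_1=1$, define

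$$\zeta_j=\frac{\tau}{\varepsilon^j\kappa_j},\qquad \iota_j=f(\zeta_j),\qquad\kappa_{j+1}=\kappa_j(a_j+b_j\iota_j),\qquad u=\frac1{1+\zeta_{p+1}}.$$

Also put $\phi_1=0$ and $\phi_{j+1}=\phi_j+\operatorname{sign}(\theta-\phi_j)\pi/2^j$. For $j\le p+1$ we have $|\theta-\phi_j|\le\pi/2^{j-1}$, and $\theta-\phi_j$ is at distance at least $4^{-p}$ from $\pi\mathbb Z$.

Call $\zeta$ *safe* if $|\zeta|\ge2$ or if $\arg\zeta$ is at distance at least $4^{-p}/2$ from $\pi\mathbb Z$. A safe $\zeta$ satisfies $|\zeta\pm1|\ge2^{-O(p)}(1+|\zeta|)$. Since $\operatorname{Re}f>0$, both $|f(\zeta)|$ and $|a_j+b_jf(\zeta)|$ then lie between $2^{-O(p)}$ and $2^{O(p)}$.

We show by induction on $j$ that

1. $|\kappa_j|^{\pm1}\le2^{O(jp)}$ for all $r$;
2. $\kappa_j=e^{i\phi_j}(1+O(j\sqrt\varepsilon))$ for $r\le\varepsilon^{j-1/2}$.

Both hold for $j=1$. Together they make $\zeta_j$ safe for every $r>0$: use the first for $r\ge\varepsilon^{j-1/2}$ and the second otherwise. This gives the first statement for $j+1$. If $r\le\varepsilon^{j+1/2}$, then $\iota_j=\operatorname{sign}(\theta-\phi_j)\,i+O(\sqrt\varepsilon)$, which gives the second. All variables extend continuously to $r=0$.

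For $r\le\varepsilon^{p+1/2}$ we get $|\arg\zeta_{p+1}|\le2^{2-p}$, and for larger $r$ we get $|u|\le2^{-p}$. So $u$ goes from $0$ to $1$ within distance $2^{2-p}$ of $[0,1]$, and it stays in the tube on which $G^0$ can be solved.

With $D_j=1-v+\varepsilon^j\kappa_jv$, the equations for $\iota_j$ and $u$ are

$$\iota_j^2D_j=1-v-\varepsilon^j\kappa_jv,\qquad uD_{p+1}=\varepsilon^{p+1}\kappa_{p+1}v.$$

They do not involve $\theta$. Safety gives $|D_j|\ge2^{-O(p)}(\varepsilon^j|\kappa_j|+r)/(1+r)\ge2^{-\mathrm{poly}}$, so the triangular Jacobian has the required bound. Finally, make the system quadratic and translate its rational start point to $0$. ∎

### 3.3. Cubic potentials

Fix a machine of height $K$. We write $O^*(a)$ for a quantity of norm at most $K^{O(1)}a$, with an absolute exponent. We put $\eta=K^{-C_1}$, where $C_1$ is a sufficiently large absolute constant that never enters these exponents.

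Introduce multipliers $x'$, let $z=(v,x,x')$, and define

$$\Phi(z)=\tfrac12(v-1)^2+x'^{\,T}G(x,v),\qquad\tilde z(\tau)=\Big(\frac1{1+\tau},\,x(\tau),\,0\Big).$$

If $e_0$ is the coordinate vector of $v$, then $\nabla\Phi(\tilde z)=(v-1)e_0=-\tau ve_0$. On $R$ we have $|1+\tau|\ge(1+|\tau|)/(2K)$ and $dx/dv=O^*(1)$. Integrating from infinity gives

$$\tilde z(\tau)=O^*\big(1/(1+|\tau|)\big). \tag{6}$$

The following lemma is used for both kinds of convex program.

**Lemma 3.3.** *Let $N=e_0e_0^T+\eta^2Q$, where $Q=O^*(1)$ is real symmetric and $Q\succeq I$. Let $\tau(t)\in R$ and $\tau_1(t)\in\mathbb C$ be continuous, and suppose that for each $t$ either*

$$\text{(i) }\ \tau_1=\tau(1+O^*(\eta))\qquad\text{or}\qquad\text{(ii) }\ |\tau|,|\tau_1|\ge\eta^{-3}.$$

*Put $\Lambda=1+\eta^2|\tau_1|$. Let $E_t(z)$ be continuous, holomorphic in $z$, and $O^*(\eta\Lambda)$ for $\|z-\tilde z(\tau(t))\|\le1$. Then*

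$$\nabla\Phi(z)+\tau_1Nz+E_t(z)=0 \tag{7}$$

*has a continuous path of nonsingular solutions $z(t)=\tilde z(\tau(t))+O^*(\eta)$, with the uniqueness and parameter dependence of Lemma 2.4.*

*Proof.* Let $J=W+\tau_1N$, where

$$W=\nabla^2\Phi(\tilde z)=\begin{bmatrix}1&0&G_v^T\\0&0&G_x^T\\G_v&G_x&0\end{bmatrix}=O^*(1).$$

We claim that $J^{-1}=O^*(1/\Lambda)$. In case (ii), this follows from $\|(\tau_1N)^{-1}\|\le1/(\eta^2|\tau_1|)\le\eta$.

In case (i), $|1+\tau_1|\ge1/(4K)$, so back substitution gives $(W+\tau_1e_0e_0^T)^{-1}=O^*(1)$. This proves the claim if $\eta^2|\tau_1|\le K^{-C_2}$, for a suitable absolute constant $C_2$. Otherwise (6) gives $\tilde z=O^*(\eta^2)$, and so $\operatorname{Im}W=O^*(\eta^2)$. Since $|\operatorname{Im}\tau_1|\ge|\tau_1|/(2K)$, the real symmetric matrix $\operatorname{Im}J$ is definite, with eigenvalues of modulus at least $\eta^2|\tau_1|/(4K)$. The claim then follows from $|\zeta^*J\zeta|\ge|\zeta^*(\operatorname{Im}J)\zeta|$.

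Next, the residual $\nabla\Phi(\tilde z)+\tau_1N\tilde z$ is $O^*(\eta\Lambda)$. In case (i) it equals $(\tau_1-\tau)ve_0+\tau_1\eta^2Q\tilde z$, which is $O^*(\eta)$ by (6). In case (ii) it is $O^*(1+\eta^3|\tau_1|)$, and $\Lambda\ge1/\eta$.

On a ball of radius $\rho\le1$, the quantity to be bounded in Lemma 2.4 is thus $O^*(\eta+\rho^2)$. Take $\rho=K^{C_3}\eta$ with $C_3$ large, and then take $C_1$ much larger. ∎

## 4. The gamma trick

We now attach a machine to Example 2.3. Once the multiplier of one convex constraint turns negative, it cancels the convex part of the objective and exposes $\Phi$. This parallels the reduction of nonconvex programs to a single reverse convex constraint [19]. Repeating a constraint in order to steer the central path is a familiar device; see, e.g., [8].

Fix $\lambda>2$ and take the machine of Lemma 3.2(b). Using $4ab=(a+b)^2-(a-b)^2$, write

$$\Phi(z)+\eta x_1=\sum_jf_j(z)g_j(z)^2,$$

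where each $f_j$ is affine, each $g_j$ is a linear form or the constant $1$, and all coefficients are $O^*(1)$. Append terms with $f_j=0$, one for each coordinate $g_j$ of $z$ and one with $g_j=v/\eta$. Then

$$\Gamma(z):=\sum_jg_j(z)^2=\eta^{-2}z^TNz+\text{const},$$

with $N$ as in Lemma 3.3. Consider the convex program

$$\begin{array}{ll}\underset{\xi,z,q}{\text{minimize}}&\xi+\eta^6\sum_jq_j\\[2pt]
\text{subject to}&\xi\ge0\quad(k\text{ copies}),\qquad1-\xi\ge\eta^6\Gamma(z),\\[2pt]
&\begin{bmatrix}q_j&g_j(z)\\g_j(z)&1-\eta^7f_j(z)\end{bmatrix}\succeq0\quad\text{for all }j.\end{array} \tag{8}$$

We write the quadratic constraint as the block $\begin{bmatrix}1-\xi&\eta^3g^T\\\eta^3g&I\end{bmatrix}\succeq0$, whose determinant is $1-\xi-\eta^6\Gamma$. After negating the objective, (8) has the form (SDP-D). Its order is $n=k+n_0$, where $n_0$ is polynomial in $p$ and independent of $k$ and $K$.

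Choose $k$ to be the larger of $n_0^2$ and a sufficiently large constant depending on $\lambda$. Since $\lambda>2$, we then have

$$(k-2)\sin(\lambda/\sqrt n)\ge2\sqrt k+1. \tag{9}$$

Enlarge $K$ so that $k\le K$. The point $\xi=1/2$, $z=0$, $q_j=2$ is strictly feasible. Feasible points satisfy $0\le\xi\le1$, $\|z\|\le\eta^{-3}$, and $q_j\ge0$, which bounds the level sets explicitly.

**Theorem 4.1.** *Fix $\lambda>2$. Given an instance with output $\beta$ and $p$ as in Lemma 3.2(b), the program (8) can be constructed in time polynomial in $p$. For every $\gamma=e^{i\theta}$ with $\theta\in\Theta_p$ and $|\theta|\ge\lambda/\sqrt n$, its path over (1) is smooth on $(0,1]$ and $(\xi,z,q)$ converges. The limiting objective value of (8) is within $\eta^{14}/4$ of $1+\beta\eta^{14}$.*

*Proof.* Put $c=1-\eta^6\Gamma(z)$ and $d_j=1-\eta^7f_j(z)$. Change variables by $\xi=c\xi'$ and $q_j=q_j'+g_j^2/d_j$. The function (2) becomes

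$$c\xi'+\eta^6\sum_j\Big(q_j'+\frac{g_j^2}{d_j}\Big)-\mu\Big[(k+1)\log c+k\log\xi'+\log(1-\xi')+\sum_j\log(q_j'd_j)\Big].$$

The equation for $q_j'$ has the simple root $q_j'=\mu\eta^{-6}$. The equation for $\xi'$ is (4) with $c\nu$ in place of $\nu$. If $c\nu\notin I_k$, it has the simple root $\xi'=k/h(c\nu)$, and (4) gives

$$1-\xi'+\mu(k+1)/c=\mu h(c\nu)/c.$$

Moreover, for $z=O^*(1)$,

$$\sum_jg_j^2/d_j=\Gamma+\eta^7(\Phi+\eta x_1)+O^*(\eta^{14}), \tag{10}$$

and the gradient of the remainder obeys the same bound. After division by $\eta^{13}$, the equation for $z$ is therefore

$$\nabla\Phi(z)+2\eta^{-9}\frac{\mu h(c\nu)}{c}Nz+O^*\big(\eta+|\mu|\eta^{-6}\big)=0. \tag{11}$$

We bring (11) into the form (7). First, the ray $\nu=1+\bar\gamma(1-t)/t$ avoids $0$ and has distance at least $1$ from $I_k$. For $|\theta|\le\pi/2$, the distance is at least $(k-2)|\sin\theta|-2\sqrt k$, and (9) applies. For larger angles, $\operatorname{Re}\nu\le1$.

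Since $I_k$ lies in the disc $|\nu|\le k+1$, the disc of radius $|\nu|/(k+2)$ about $\nu$ misses $I_k$. Also $c=1+O^*(\eta^4)$ and $1\le|h|\le2k$. So $c\nu\notin I_k$, and Cauchy's estimate gives

$$h(c\nu)/c=h(\nu)\big(1+O^*(\eta^4)\big).$$

Now set

$$\tau_1=2\eta^{-9}\mu h(\nu),\qquad\tau=\frac{2\eta^{-9}k}{\nu-1}=2\eta^{-9}k\,\frac{\gamma t}{1-t}.$$

The parameter $\tau$ runs along the ray of angle $\theta$. If $|\mu|\le\eta$, then $h(\nu)=k+O^*(\eta)$ by (4), so case (i) of Lemma 3.3 holds. If $|\mu|\ge\eta$, then $|\tau|,|\tau_1|\ge\eta^{-8}$, so case (ii) holds. The error term is

$$E_t=O^*\big(\eta+|\mu|\eta^{-6}+\eta^4|\tau_1|\big)=O^*(\eta\Lambda),$$

because $\Lambda\ge\eta^2|\tau_1|\ge|\mu|\eta^{-7}$. Equation (11) extends continuously to $t=0$. Hence Lemma 3.3 gives nonsingular solutions $z(t)=\tilde z(\tau)+O^*(\eta)$ on all of $[0,1]$.

For $t>0$, the arguments of all the logarithms are nonzero and the eliminated roots are simple. So the Hessian of (2) is nonsingular, and the path is smooth. At $t=1$ we have $\tilde z=0$ and the equation is real, so $z$ is real by uniqueness. Then $0<\xi'<1$ and $c,d_j,q_j'>0$. The path thus starts at a strictly feasible critical point, which is the central point.

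As $t\to0$, we have $\xi'\to1$ and $q_j'\to0$. By (10), the objective tends to

$$1+\eta^{13}\big(\Phi(z)+\eta x_1\big)+O^*(\eta^{20}),\qquad z=z(0).$$

At $\tau=0$, the point $\tilde z$ is a critical point of $\Phi$ with value $0$. So $\Phi(z)=O^*(\eta^2)$ and $x_1=\beta+O^*(\eta)$. The limit is therefore $1+\eta^{14}(\beta+O^*(\eta))$. ∎

**Theorem 4.2.** *The promise problem $\mathrm{Endpoint}(\lambda)$ is solvable in polynomial time for $\lambda\le2$ and is PSPACE-complete for every fixed $\lambda>2$.*

*Proof.* The arc (1) satisfies $|\arg\mu|\le|\arg\gamma|$. If $\lambda\le2$, Lemma 2.2 shows that $b^Ty(0)$ is the optimal value. Given $y^0$ and $B$, the ellipsoid method approximates this value within $(\alpha_1-\alpha_0)/4$ in polynomial time [12].

Let $\lambda>2$. Membership is Lemma 2.1. For hardness, apply Theorem 4.1 with a fixed $\lambda_0\in(2,\lambda)$. Since $n$ is polynomial in $p$, the interval $[\lambda_0/\sqrt n,\lambda/\sqrt n]$ contains, for large $p$, a component of $\Theta_p$ of length at least $2^{-p}$. Bisection finds in polynomial time a rational $s$ such that $\gamma=(1+is)/(1-is)$ has its argument in this component. The thresholds $\alpha_0=-1-\frac34\eta^{14}$ and $\alpha_1=-1-\frac14\eta^{14}$ then determine $\beta$. ∎

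**Remark 1.** The program (8) is fixed before $\gamma$ is chosen. If $\gamma$ is uniform on the unit circle, the endpoint reveals $\beta$ with probability at least $1-\lambda/(\pi\sqrt n)-2^{-p}$.

**Remark 2.** For $\mu>0$, the inequalities $X,S\succ0$ certify that a tracker has stayed on the correct path. Beyond the threshold, unless $\mathrm{NP}=\mathrm{PSPACE}$, there is no general certificate of polynomial size, checkable in polynomial time, for the value at the endpoint.

## 5. The Cauchy endgame

We now restrict to linear programs, so that $A_i$ and $C$ are diagonal. At real $\mu\ne0$, every solution of (H) is real; cf. [7]. Indeed,

$$0=\langle\operatorname{Im}X,\operatorname{Im}S\rangle=-\mu\sum_j(\operatorname{Im}S_{jj})^2/|S_{jj}|^2.$$

Suppose that the path over $\mu=e^{i\phi}$, $0\le\phi\le\pi$, is smooth. It ends at a real point, which lies in a region of the arrangement of constraint hyperplanes. Its complex conjugate continues it around the rest of the circle, so the loop closes after one turn. The Cauchy endgame at radius $1$ therefore reports winding number $1$, and its *estimate* of the optimal value is the mean of the objective over the loop.

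**Theorem 5.2.** *Consider rational, strictly feasible linear programs whose path over the unit circle is promised to be smooth.*

1. *It is PSPACE-complete to decide whether a specified constraint holds at the point reached at $\mu=-1$.*
2. *It is PSPACE-hard to decide whether the error of the Cauchy estimate at radius $1$ is at most $1/4$ or at least $3/4$.*

*Proof.* Membership in (1) is Lemma 2.1. For hardness, take the machine of Lemma 3.2(a) and put $\varepsilon=\eta^5$.

*The program.* Write each monomial of $\Phi$ as $8a_1a_2a_3$, where each factor is a rational constant or a rational multiple of a coordinate. Impose $1-\varepsilon\ell\ge0$ for the four functions

$$\ell=a_1+a_2+a_3,\quad a_1-a_2-a_3,\quad-a_1+a_2-a_3,\quad-a_1-a_2+a_3.$$

Their barrier is

$$-\sum_\ell\log(1-\varepsilon\ell)=2\varepsilon^2(a_1^2+a_2^2+a_3^2)+8\varepsilon^3a_1a_2a_3+O^*(\varepsilon^4).$$

Let the list $\mathcal F$ contain two copies of each nonconstant factor of each monomial. Let the list $\mathcal G$ consist of the coordinates of $z$ and the form $v/\eta$. Impose $1\pm\varepsilon g\ge0$ for $g$ in $\mathcal G$, and $\xi\pm\varepsilon g\ge0$ for $g$ in both lists. Let $k$ be the number of constraints involving $\xi$.

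The sum of $g^2$ over both lists is $\eta^{-2}z^TNz$, with $N$ as in Lemma 3.3. For $z=O^*(1)$ and $\xi$ near the unit circle, the total barrier is thus

$$-k\log\xi+\varepsilon^2\eta^{-2}(1+\xi^{-2})\,z^TNz+\varepsilon^3\Phi(z)+\text{const}+O^*(\varepsilon^4\eta^{-4}). \tag{12}$$

The gradient of the remainder obeys the same bound.

Finally, put $\sigma(z)=1+\varepsilon^4(1-2x_1)$. Add a variable $\omega$ with constraints $\sigma(z)\pm\omega\ge0$, and minimize $k\xi+\omega$. The point $z=0$, $\xi=1$, $\omega=0$ is strictly feasible, and the level sets are bounded. Since $\xi\ge\varepsilon|x_1|$, the optimal value is $-1-\varepsilon^4$.

*The equations for $\xi$ and $z$.* Let $\mu=e^{i\phi}$ with $0\le\phi\le\pi$. By (12) and Lemma 2.4, the equation for $\xi$ has a simple root $\xi=\mu+O^*(\eta^8)$, holomorphic in $z$. The equation for $\omega$ is

$$(\omega-\mu)^2=\mu^2+\sigma^2. \tag{13}$$

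The last two constraints add $-2\sigma\nabla\sigma/(\sigma^2-\omega^2)$ to the gradient of the barrier in $z$. Adding a multiple of (13) replaces this term by $(\omega-2\mu)\nabla\sigma/(\mu\sigma)$, and changes neither the solutions nor their nonsingularity. The new term is holomorphic and $O^*(\varepsilon^4)$ for $|\omega|<10$.

After division by $\varepsilon^3$, the equation for $z$ has the form (7), with $E=O^*(\eta)$ and

$$\tau_1=2\eta^{-7}(1+\mu^{-2})=4\eta^{-7}\mu^{-1}\cos\phi.$$

Take $\tau=-4i\eta^{-7}\cos\phi$. Case (i) of Lemma 3.3 holds if $|\cos\phi|\le\eta$, and case (ii) holds otherwise. We obtain nonsingular solutions $z(\phi,\omega)=\tilde z(\tau)+O^*(\eta)$, holomorphic in $|\omega|<10$.

*The equation for $\omega$.* Put

$$\Delta=\mu^2+\sigma(z(\phi,\omega))^2,\qquad\sigma_0=1+\varepsilon^4(1-2\beta),\qquad\Delta_0=\mu^2+\sigma_0^2.$$

Then $|\Delta_0|\ge\varepsilon^4$ and $|\Delta-\Delta_0|\le5\varepsilon^4|x_1-\beta|$. If $|\cos\phi|\ge\varepsilon^3$, then $|\Delta_0|\ge\varepsilon^3$. Otherwise $|\tau|\le4\eta^8$, and so $x_1-\beta=O^*(\eta)$. In both cases $|\Delta/\Delta_0-1|\le1/2$.

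Let $\sqrt{\Delta_0}$ be continuous in $\phi$ and positive at $\phi=0$. Define $\sqrt\Delta=\sqrt{\Delta_0}\sqrt{\Delta/\Delta_0}$, with the principal root in the second factor. Then $\sqrt\Delta-\sqrt{\Delta_0}=O^*(\varepsilon^2)$. Applying Lemma 2.4 to $\omega-\mu+\sqrt\Delta$, with $J=1$, gives a continuous simple root

$$\omega=\mu-\sqrt{\Delta_0}+O^*(\varepsilon^2).$$

The other factor of (13) equals $-2\sqrt\Delta\ne0$ there. We have thus constructed a smooth path of (H). At $\phi=0$ it is real and all slacks are positive, so it starts at the central point.

*The outcome.* If $\beta=0$, then $\sigma_0>1$, and $\sqrt{\Delta_0}$ is holomorphic on the closed unit disc. At $\mu=-1$ we get $\omega=-1-\sqrt2+O^*(\eta)$, which violates $\sigma+\omega\ge0$. The mean of $k\xi+\omega$ over the loop is $-1+O^*(\eta)$.

If $\beta=1$, then $\sigma_0<1$, and $\sqrt{\Delta_0}=\mu\sqrt{1+\sigma_0^2\mu^{-2}}$ is an odd function on the circle. At $\mu=-1$ we get $\omega=-1+\sqrt2+O^*(\eta)$, which satisfies the constraint. The mean is $O^*(\eta)$. Comparing both means with the optimal value proves the two hardness claims. ∎

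**Corollary 5.3.** *Fix $0<\delta<1/2$. Suppose we are given a rational, strictly feasible linear program with $n$ inequalities and a rational curve $\mu(t)\in\mathbb Q(i)(t)$ with $\mu(0)=1$. Suppose that the curve maps $[0,1]$ into the sector $|\arg\mu|\le n^{-1/2+\delta}$ and that the path over it is smooth. Approximating a specified coordinate at $t=1$ within $1/4$ is PSPACE-hard.*

*Proof.* In the preceding program, delete $\omega$ and its two constraints. For an even integer $M\ge4$, add $kM^2/4$ copies of $M+\xi\ge0$, and enlarge $K$ so that $M\le K$. The equation for $\xi$ becomes

$$\frac1\mu=V(\xi)+O^*(\eta^8),\qquad V(\xi)=\frac1\xi+\frac{M^2}{4(M+\xi)}.$$

On the unit circle, $|V'|\ge1/2$ and $V=M/4+O(1)$.

Follow $1/\mu=V(e^{i\phi})$ with $e^{i\phi}=(1+it)/(1-it)$. Then $\xi=e^{i\phi}+O^*(\eta^8)$, so the analysis of $z$ is unchanged. At $t=1$ we have $\tau=0$ and $x_1=\beta+O^*(\eta)$.

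Along the curve, $|\arg\mu|=O(1/M)$, while $n=O(kM^2)$. The curve therefore lies in the required sector when $M$ is a sufficiently large fixed power of $k$. Multiplying the objective by $V(1)$ makes it start at $\mu=1$. ∎

## 6. Conclusion

For strictly feasible semidefinite programs of order $n$, the gamma trick preserves the optimal endpoint up to the angle $2/\sqrt n$. At any fixed larger multiple of $1/\sqrt n$, a single multiplier can change sign, and predicting the endpoint of a smooth path becomes PSPACE-complete. For linear programs, one Cauchy loop of prescribed radius can already carry out a PSPACE-hard computation, even though it closes after one turn. Our linear programs require a precisely placed contour. It remains open whether they are hard for a random $\gamma$, and whether they become hard at the same constant $2$.
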